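# Learning Invertible Linear Recurrences from One Short Experiment

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent model can be trusted on new inputs only if its training data determine its behavior. We study linear recurrences in which the input symbol selects the transition matrix, a class that covers weighted automata, switched linear systems and selective state-space layers. Existing worst-case guarantees for exact identification need exponentially much data or a teacher that supplies counterexamples. We show that neither is needed when the matrices are invertible. Any such system of dimension $n$ over $m$ symbols can be recovered in polynomial time from one input of length $\tilde O(m^2n^3)$, drawn in advance and applied without resets. Moreover, a uniformly random input of length $\tilde O(m^2n^4)$ determines all such systems simultaneously. Both results follow from an inequality on subspaces, which also gives an exact bound: under random inputs, a nonzero system produces a nonzero output within $mn(n-1)/2$ expected steps, and this value is attained.

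## 1 Introduction

Many sequence models update a hidden state by a matrix that depends on the current symbol. They appear as weighted automata and second-order linear recurrent networks [15], as switched linear systems [14], and as selective state-space layers [8]. Such a model is fitted to finitely many inputs and then used on all others. Often the data come from a single run, because the system cannot be returned to its initial state.

For time-invariant systems, persistent excitation tells us which short inputs suffice [21]. No comparable answer is available once the input selects the matrix. Petreczky and Bako [14] call for inputs that are exciting for broad classes of switched systems. They single out the *reversible* class, with invertible matrices, which arises whenever a continuous-time switched system is sampled. They prove that each reversible system has a finite exciting input. That input is exponentially long, however, and constructing it requires either the unknown system or a known way to undo every symbol. In learning theory, weighted automata are exactly learnable in polynomial time, but with resets and equivalence queries [4, 5]. Rivest and Schapire [16, 17] remove both requirements for finite permutation automata. To our knowledge, it has remained open whether invertible linear systems can be identified from polynomially many observations without a teacher, even if resets are allowed.

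We answer this question positively. Our starting point is the *visible subspace* of Ulusarslan, Kilbertus and Schneider [20]. They show that a time-invariant trajectory stays in the smallest invariant subspace containing its sources, and that one experiment which fills this subspace is as informative as all experiments together. We prove that random inputs fill the visible subspace of any family of invertible matrices in polynomial time. This gives our main contributions: (i) the exact worst-case time for a random input to expose a nonzero system, (ii) a polynomial-time learner that uses one non-adaptive experiment, together with a nearly query-optimal version when resets are allowed, and (iii) inputs of polynomial length on which every consistent model in the class is correct at all lengths. We also give a robust guarantee for orthogonal systems, a local one for nonlinear networks, and lower bounds.

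## 2 Problem Statement

**Problem Setting.** Let $\mathbb F$ be any field and $\Sigma=\{a_1,\dots,a_m\}$ an alphabet with $m\ge2$. A system consists of matrices $A_a\in\mathbb F^{n\times n}$ for $a\in\Sigma$, an initial state $x_0$ and a readout $c$. On input $\sigma_1\sigma_2\cdots$ it evolves as

$$x_t=A_{\sigma_t}x_{t-1},\qquad y_t=c^\top x_t. \tag{1}$$

For a word $w=\sigma_1\cdots\sigma_t$, write $A_w=A_{\sigma_t}\cdots A_{\sigma_1}$. The *response* of the system is the function $f(w)=c^\top A_wx_0$ on $\Sigma^*$.

**Assumption 2.1 (Invertibility).** Every $A_a$ is invertible.

The inverses need not be available as inputs, and we assume no stability or genericity. Let $\mathcal F_n$ be the set of responses of such systems of dimension at most $n$. The learner knows only $n$ and $\Sigma$. Taking direct sums shows that $f-f'\in\mathcal F_{2n}$ for $f,f'\in\mathcal F_n$.

An *experiment* is one word $w$. It reveals the outputs $y_0,\dots,y_{|w|}$ and never the states. Its *consistent set* is

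$$[f]_w=\{f'\in\mathcal F_n:\ f'(p)=f(p)\text{ for every prefix }p\text{ of }w\}.$$

We call $w$ *universal* if $[f]_w=\{f\}$ for all $f\in\mathcal F_n$.

**Objective.** We want (i) an experiment of polynomial length from which $f$ can be computed efficiently, and (ii) a universal experiment of polynomial length. Running time is counted in field operations.

**Definition 2.2 (Random words).** A *uniform word* has independent letters, each uniform on $\Sigma$. Put $L=mn^2$. The distribution $\mathcal D_n$ draws a length uniformly from $\{0,\dots,L-1\}$ and then a uniform word of that length.

**Extension to Switched Systems.** The model of [14] is

$$\xi_{t+1}=A_{q_t}\xi_t+B_{q_t}u_t,\qquad y_t=C_{q_t}\xi_t,$$

with invertible $A_q$. Take as letters the pairs $(q,u)$ in which $u$ is zero or a standard basis vector. For each switching sequence the outputs are affine in the controls, so these letters determine the whole input–output map. Now append to the state a constant $1$ and the running sum of one output coordinate. The resulting matrices are block triangular with diagonal blocks $1,A_q,1$, and the outputs are the increments of the sum. Each output coordinate is therefore an instance of (1) with two extra dimensions. The same reduction applies to a selective state-space layer whose coefficients depend on the current token, since its transition matrices are exponentials.

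## 3 Theoretical Analysis

The analysis has four steps. First, we show that an invertible system never loses any part of its visible subspace. Second, we bound the time that a random trajectory can spend in a smaller subspace. Third, we turn this bound into identification guarantees. Finally, we consider approximate fits and nonlinear updates. All proofs are in Appendix A.

**The Visible Subspace.** Call a subspace $U$ *invariant* if $A_aU\subseteq U$ for every $a$. Under Assumption 2.1, this is the same as $A_aU=U$ for every $a$.

**Definition 3.1 (Visible subspace).** For a state $x$, let $V(x)=\operatorname{span}\{A_wx:w\in\Sigma^*\}$, the smallest invariant subspace containing $x$. A system is *observable* if $\ker c^\top$ contains no nonzero invariant subspace. It is *reduced* if it is observable and $V(x_0)$ is the whole state space.

**Lemma 3.2 (Visibility is conserved).** We have $V(A_wx)=V(x)$ for all $w$ and $x$. Every nonzero $f\in\mathcal F_n$ is the response of a reduced invertible system of dimension at most $n$.

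Thus an experiment can continue from wherever it has arrived. What remains is to show that it need not continue for long.

**From Visibility to Excitation.** In [20], excitation passes from the input to the state through the Cayley–Hamilton theorem. That argument concerns a single matrix, whereas (1) has exponentially many noncommuting products. We use instead the fact that the time spent in a subspace is a supermodular function of the subspace.

**Lemma 3.3 (Subspace balance).** Let the $A_a$ be invertible maps of a space $X$ of dimension $k\ge1$, and let $s\ge0$. Let $\Phi$ be a monotone real-valued function on the subspaces of $X$, with $\Phi(0)=0$. Suppose that

- **(a)** $\Phi(U)+\Phi(U')\le\Phi(U+U')+\Phi(U\cap U')$ for all $U,U'$;
- **(b)** $\Phi(U)\le s+\frac1m\sum_a\Phi(A_a^{-1}U)$ for all $U$;
- **(c)** every invariant $U$ other than $0$ and $X$ has a proper subspace with the same value of $\Phi$.

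Then every subspace $U$ of dimension $j$ satisfies

$$\Phi(U)\le\frac jk\,\Phi(X)+\frac{ms}{2}\,j(k-j). \tag{2}$$

The idea is that a heavily visited subspace must have heavily visited preimages. Unless it is invariant, one of them is a different subspace. The sum and intersection of the two then carry as much weight in other dimensions.

For a word $h$, let $O_hx=(c^\top A_px)_p$, where $p$ runs over the prefixes of $h$, starting with the empty one. This is the output record obtained by applying $h$ in state $x$.

**Theorem 3.4 (Random excitation).** Consider an invertible system with state space $X$ of dimension $k$, where $1\le k\le n$.

**(i) Escape.** If the response is nonzero and the input is uniform, then $\tau=\min\{t\ge0:y_t\ne0\}$ satisfies
$$\mathbb E\,\tau\le m\,n(n-1)/2 .$$

**(ii) Observation.** If the system is observable and $h$ is uniform of length $rL$, for an integer $r\ge1$, then $O_h$ is injective with probability at least $1-n2^{-r}$.

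**(iii) Spreading.** If $V(x)=X$ and $\dim U=j$, then
$$\Pr_{w\sim\mathcal D_n}(A_wx\notin U)\ge\frac{k-j}{2k}.$$

These bounds do not depend on the entries of the matrices or on the number of reachable states, which may be infinite.

**Identification from One Experiment.** Part (ii) provides a word that reads the hidden state, and part (iii) provides words that move the state in new directions. We alternate the two. Given $\delta\in(0,\frac12]$, draw a uniform word $h$ of length $L\lceil\log_2(2n/\delta)\rceil$. Independently draw $r_1,\dots,r_N\sim\mathcal D_n$, where $N=\lceil2n\ln(2n/\delta)\rceil$. The experiment is the concatenation

$$w=h\ \prod_{i=1}^N\big(r_i\;h\;h\;a_1\;h\;a_2\;h\cdots a_m\;h\big). \tag{3}$$

**Theorem 3.5 (Exact learning without a teacher).** There are algorithms running in time polynomial in $m$, $n$ and $\log(1/\delta)$ that, for every $f\in\mathcal F_n$, return with probability at least $1-\delta$ a system whose response is exactly $f$. They use either of the following.

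**(i) One experiment.** The outputs along the word (3), whose length is $O(m^2n^3\log^2(n/\delta))$.

**(ii) Queries with resets.** The values of $f$ at $mn^2+O(n^2\log^2(n/\delta))$ words of length at most $2L$, chosen in two rounds.

The next result needs no designed input. It holds for all targets at once and for any training method that fits the data within $\mathcal F_n$.

**Theorem 3.6 (Universal experiments).** Let $\Lambda=mn^2\ln(mn)+\ln(1/\delta)$. There is an absolute constant $C$ such that each of the following holds with probability at least $1-\delta$.

**(i) One stream.** A uniform word of length at least $Cmn^2\Lambda$ is universal.

**(ii) Independent examples.** Given at least $Cn\Lambda$ independent words from $\mathcal D_{2n}$, any two members of $\mathcal F_n$ that agree on these words are equal.

Consequently, fitting polynomially many random examples of length $O(mn^2)$ forces correct predictions on every input of every length.

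**Beyond Exact Linear Data.** For orthogonal matrices, a small average error controls the error on every individual word, with no condition number in the bound.

**Theorem 3.7 (Robustness).** Let $f$ be the response of a real $n$-dimensional system with orthogonal matrices. Let $W$ be a uniform word whose length is geometric on $\{0,1,\dots\}$ with mean $T>0$. Then, for every word $w$,

$$f(w)^2\le n\,\exp\!\Big(|w|\sqrt{2mn/T}\Big)\;\mathbb E\,f(W)^2 .$$

To compare two orthogonal models, apply this to their difference with $2n$ in place of $n$.

A local form of identifiability also survives for nonlinear updates. Let $F_a:\mathbb R^n\to\mathbb R^n$ and $y:\mathbb R^n\to\mathbb R$ be real analytic. For $w=\sigma_1\cdots\sigma_t$, put $y_w=y\circ F_{\sigma_t}\circ\cdots\circ F_{\sigma_1}$.

**Theorem 3.8 (Analytic recurrences).** Suppose that no Jacobian determinant $\det DF_a$ vanishes identically. With probability at least $1-\delta$, a uniform word $h$ of length $L\lceil\log_2(n/\delta)\rceil$ has the following property. Almost every $z\in\mathbb R^n$ has a neighborhood in which
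$$y_p(z')=y_p(z)\text{ for all prefixes }p\text{ of }h\quad\Longrightarrow\quad y_w(z')=y_w(z)\text{ for all }w\in\Sigma^*.$$

Here $z$ may contain the weights as well as the initial state, with the $F_a$ leaving the weights fixed. For example, the update $x\mapsto\tanh(Mx+b_a)$ satisfies the hypothesis, because its Jacobian is invertible whenever $M$ is.

## 4 Hard Instances

We assess the guarantees on three explicit families over $\mathbb R$.

**Proposition 4.1 (Lower bounds).** Let $n\ge3$.

**(i) Quadratic length.** Some $f\in\mathcal F_n$ has $\mathbb E\tau=mn(n-1)/2$ and
$$\Pr(\tau\le T)\le2\exp\!\big(-m(n-1)^2/(8T)\big)\qquad\text{for all }T\ge mn.$$

**(ii) Amount of data.** Put $M=(m-1)\lfloor(n-1)/2\rfloor^2$. Suppose a learner identifies each $f\in\mathcal F_n$ with probability at least $\frac12$. If it uses queries, it needs at least $M$ of them. If it uses one non-adaptive experiment, it needs length at least $mM/2$.

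**(iii) Invertibility.** Suppose matrices of rank $n-1$ are allowed, and let $m=2(n-1)$. There is a distribution on nonzero responses for which any $Q$ experiments show a nonzero output with probability at most $Q\,2^{-(n-1)}$. This holds for adaptive experiments of any length, with resets.

By (i), the escape bound is exact. It also shows that $S$ uniform training words cannot, with constant probability, separate $f$ from zero unless their length reaches order $mn^2/\log S$, for $\log S\ll n$. By (ii), Theorem 3.5(ii) is optimal up to logarithmic factors, and Theorem 3.5(i) is optimal up to a factor $\tilde O(n)$. By (iii), losing one unit of rank already makes the problem exponentially hard.

## 5 Related Work

The closest result on switched systems is that of Petreczky and Bako [14]. Their finite input enumerates all switching words up to length $2n-1$ and steers the state back to zero after each one. Their universal inputs are infinite and identify stable systems in the limit. Descending-chain arguments in the style of Sontag [19] give finite universal inputs, but no polynomial bound on their length. Theorems 3.5 and 3.6 give system-independent inputs of polynomial length for the entire reversible class.

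Exact learners for weighted automata [4, 5] find a full-rank block of the Hankel matrix through counterexamples, and spectral methods [3] assume that such a block is given. Membership queries alone need exponential time even for general finite automata [2]. Our reconstruction from a Hankel block is the standard one. What is new is that random words find the block. Reading the state through a distinguishing word, before and after each letter, goes back to Hennie [12]. Rivest and Schapire [16] use random words in place of resets for permutation automata. Their bounds [16, 17] are polynomial in the number of states or of inequivalent tests, and both can be exponential or infinite for systems in $\mathcal F_n$. Chen, Ma and Li [7] bound the training length needed for length generalization when *all* words up to that length are labeled, whereas we use polynomially many.

Theorems 3.4(i) and 3.6(i) are linear analogues of the hitting-time and universal traversal bounds of Aleliunas et al. [1]. Lemma 3.3 combines two older devices. One is to track the heaviest set of each size, as Lovász and Simonovits do [13]. The other is to exchange two subspaces for their sum and intersection, as in the Harder–Narasimhan filtration [9]. Our use of Bézout's inequality follows the theory of correct test sequences [11]. Non-concentration estimates for random matrix products, such as [6], give exponential decay in time, but under assumptions on the generated group and with constants that depend on the matrices.

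## 6 Discussion

For invertible linear recurrences, one experiment of polynomial length reveals everything that any collection of experiments can reveal. The reason is geometric: the visible subspace is conserved, and a random trajectory cannot stay long in a proper part of it.

Some questions remain. The optimal length of a non-adaptive experiment lies between $\Omega(m^2n^2)$ and $\tilde O(m^2n^3)$. Our efficient learner needs exact outputs and the structured word (3), and we give no efficient decoder for a uniform word. The robust guarantee is limited to orthogonal matrices, and the nonlinear one is local.

## A Proofs

### Proof (Lemma 3.2): Visibility is conserved.

Clearly $V(A_wx)\subseteq V(x)$. The subspace $V(A_wx)$ is invariant, so it is also preserved by $A_w^{-1}$. It therefore contains $x$, which gives the reverse inclusion.

For the second claim we use the classical reduction [18]. Let
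$$X_0=\{x\in V(x_0):c^\top A_wx=0\text{ for all }w\}.$$
Both $V(x_0)$ and $X_0$ are invariant, so each $A_a$ induces an invertible map on $V(x_0)/X_0$. The induced system has the same response and is spanned by the orbit of its initial state. It is observable because $X_0$ is the largest invariant subspace of $V(x_0)\cap\ker c^\top$. ∎

### Proof (Lemma 3.3): Subspace balance.

Fix $\kappa>ms$ and define
$$I(j)=\sup_{\dim U=j}\Phi(U),\qquad \psi(j)=\frac jk\Phi(X)+\frac\kappa2\,j(k-j).$$
It suffices to show $I\le\psi$ and then let $\kappa\downarrow ms$. Suppose instead that $\Delta=\max_j\,(I(j)-\psi(j))>0$, and let $j$ attain the maximum. The functions $I$ and $\psi$ agree at $0$ and $k$, so $0<j<k$.

**1. Near-maximizers are not invariant.** We have $\psi(j)<I(j)\le\Phi(X)=\psi(k)$. Since $\psi$ is concave, this implies $\psi(j-1)<\psi(j)$. Hence
$$I(j-1)\le\Delta+\psi(j-1)<\Delta+\psi(j)=I(j).$$
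Take $0<\varepsilon<I(j)-I(j-1)$ and a subspace $U$ of dimension $j$ with $\Phi(U)>I(j)-\varepsilon$. If $U$ were invariant, then (c) and monotonicity would give $\Phi(U)\le I(j-1)$, a contradiction. So $U'=A_b^{-1}U\ne U$ for some letter $b$.

**2. The preimage is heavy.** Every $A_a^{-1}U$ has dimension $j$. By (b),
$$I(j)-\varepsilon<s+\frac{m-1}{m}I(j)+\frac1m\Phi(U').$$
Thus $\Phi(U')>I(j)-m(s+\varepsilon)$.

**3. Sum and intersection.** For some integer $r\ge1$ we have $\dim(U+U')=j+r$ and $\dim(U\cap U')=j-r$. By (a) and the definition of $\Delta$,
$$\begin{aligned}
2I(j)-ms-(m+1)\varepsilon&<\Phi(U)+\Phi(U')\le I(j+r)+I(j-r)\\
&\le2\Delta+\psi(j+r)+\psi(j-r)=2I(j)-\kappa r^2 .
\end{aligned}$$
Therefore $\kappa<ms+(m+1)\varepsilon$, which is false for small $\varepsilon$. ∎

### Proof (Theorem 3.4): Random excitation.

For any subspace $K$, the function $U\mapsto\dim(K\cap U)$ is monotone, vanishes at $0$ and satisfies (a). Indeed, the subspaces $K\cap U$ and $K\cap U'$ intersect in $K\cap U\cap U'$, and their sum lies in $K\cap(U+U')$. Sums and expectations of such functions have the same properties.

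**1. Silent subspaces.** Assume the system is observable, so that $H=\ker c^\top$ is a hyperplane. Given a subspace $K$ and a uniform input, define
$$K_0=K\cap H,\qquad K_{t+1}=A_{\sigma_{t+1}}K_t\cap H .$$
Thus $K_t$ consists of the current states of the trajectories that started in $K$ and have produced only zeros. For a finite horizon $T$, put
$$\Phi(U)=\sum_{t<T}\mathbb E\dim(K_t\cap U).$$

The term $t=0$ is at most $\dim K$. Also
$$\dim(K_{t+1}\cap U)\le\dim(K_t\cap A_{\sigma_{t+1}}^{-1}U),$$
and $\sigma_{t+1}$ is independent of $K_t$. Hence (b) holds with $s=\dim K$.

Since $K_t\subseteq H$, we have $\Phi(U)=\Phi(U\cap H)$. No nonzero invariant subspace lies in $H$, so (c) holds.

Apply (2) to $U=H$, use $\Phi(H)=\Phi(X)$, and let $T\to\infty$. This gives

$$\sum_{t\ge0}\mathbb E\dim K_t\le\frac{m\,k(k-1)}2\,\dim K. \tag{4}$$

**2. Escape.** The time $\tau$ depends only on the response, so by Lemma 3.2 we may assume the system is reduced. For $K=\operatorname{span}\{x_0\}$ we have $\dim K_t=\mathbf 1\{\tau>t\}$. Then (4) is the claim.

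**3. Observation.** The dimension of $K_t$ never increases, so (4) gives $L\,\mathbb E\dim K_L\le\frac L2\dim K$. Start from $K=X$ and apply this conditionally to each block of $L$ letters. We obtain $\mathbb E\dim K_{rL}\le k2^{-r}$. Since $K_{rL}=A_h\ker O_h$, Markov's inequality proves (ii).

**4. Spreading.** Now let
$$\Phi(U)=\sum_{t<L}\Pr(A_{\sigma_1\cdots\sigma_t}x\in U).$$
For a nonzero vector $z$ we have $\mathbf 1\{z\in U\}=\dim(\operatorname{span}\{z\}\cap U)$, so (a) holds. Conditioning on the last letter gives (b) with $s=1$. By Lemma 3.2, no proper invariant subspace contains any $A_wx$. Such subspaces have $\Phi=0$, which gives (c). Since $\Phi(X)=L$ and $jk\le n^2$, inequality (2) yields
$$\Pr_{w\sim\mathcal D_n}(A_wx\in U)=\frac{\Phi(U)}L\le\frac jk+\frac{j(k-j)}{2n^2}\le1-\frac{k-j}{2k}.\qquad∎$$

### Proof (Theorem 3.5): Exact learning without a teacher.

Both algorithms return the zero response if all their observations are zero, which handles $f=0$. Otherwise fix a reduced realization of $f$, with state space $X$ of dimension $k\le n$.

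**1. Spanning.** Suppose $N$ vectors are drawn in turn. Suppose that, given the past, each leaves the span of its predecessors with probability at least $e/(2k)$, where $e$ is the codimension of that span. Then each draw multiplies the expected codimension by at most $1-\frac1{2k}$. The vectors therefore fail to span $X$ with probability at most

$$k\Big(1-\frac1{2k}\Big)^N\le n\exp\Big(-\frac N{2n}\Big)\le\frac\delta2. \tag{5}$$

**2. One experiment.** Number the copies of $h$ in round $i$ of (3) by $j=0,\dots,m+1$. Let $z_{i,j}$ be the state at the start of copy $j$, and let $a_0$ be the empty word. Then

$$z_{i,j+1}=A_{a_j}A_h\,z_{i,j}\qquad(0\le j\le m). \tag{6}$$

Write $O=O_h$. The learner observes every $Oz_{i,j}$, and it observes $Ox_0$ during the leading copy of $h$.

By Theorem 3.4(ii), $O$ is injective except with probability $\delta/2$. Next, $z_{i,0}=A_{r_i}x$, where $x$ is the state just before $r_i$. This state and the earlier $z_{i',0}$ are independent of $r_i$, and $V(x)=X$ by Lemma 3.2. By Theorem 3.4(iii) and (5), the vectors $z_{1,0},\dots,z_{N,0}$ span $X$ except with probability $\delta/2$.

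Assume both events hold. The maps in (6) are invertible, so $z_{1,j},\dots,z_{N,j}$ span $X$ for each $j$. The learner therefore knows the space $Y=OX$. By Gaussian elimination it finds the unique linear maps $M_j:Y\to Y$ with $M_jOz_{i,j}=Oz_{i,j+1}$ for all $i$. Regarding $O$ as an isomorphism $X\to Y$, we have $M_j=OA_{a_j}A_hO^{-1}$. Hence
$$M_jM_0^{-1}=OA_{a_j}O^{-1}\qquad(1\le j\le m).$$
The first coordinate of $Ox$ is $c^\top x$. So these maps, with initial state $Ox_0$ and the first coordinate as readout, form a system on $Y$ with response $f$.

The length of (3) is at most $|h|+N\big(L+(m+2)|h|+m\big)=O(m^2n^3\log^2(n/\delta))$.

**3. Queries with resets.** Draw $p_1,\dots,p_N$ and $v_1,\dots,v_N$ independently from $\mathcal D_n$. By (5), the vectors $A_{p_i}x_0$ span $X$ except with probability $\delta/2$.

Observability says that the visible subspace of $c$ under the transposed matrices is the whole space. The distribution $\mathcal D_n$ is invariant under reversal of words. So the same bound applies to the vectors $A_{v_j}^\top c$.

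Query all $f(p_iv_j)=c^\top A_{v_j}A_{p_i}x_0$. When both families span, this matrix has rank $k$. Select an invertible $k\times k$ submatrix $G=OP$, where now $O$ has the selected rows $c^\top A_{v_j}$ and $P$ has the selected columns $A_{p_i}x_0$. For the selected indices, query $f(p_iav_j)$, $f(v_j)$ and $f(p_i)$. These values form $OA_aP$, $Ox_0$ and $c^\top P$. Multiplying the first and third by $G^{-1}$ on the right gives $OA_aO^{-1}$ and $c^\top O^{-1}$, and hence a realization of $f$. The number of queries is at most $N^2+mn^2+2n$. ∎

### Proof (Theorem 3.6): Universal experiments.

It suffices to show that no nonzero member of $\mathcal F_{2n}$ vanishes on all observed words. Pad each system to dimension $2n$ with an identity block, and work over the algebraic closure $\overline{\mathbb F}$. A system is then a point $\theta\in\overline{\mathbb F}^D$, where $D=4mn^2+4n$. For each word $v$, the value $f_\theta(v)$ is a polynomial in $\theta$ of degree at most $|v|+2$. Call $\theta$ *live* if its matrices are invertible and $f_\theta\ne0$.

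We use Bézout's inequality [10] in the following form. If $Z$ is an irreducible affine variety and a polynomial $g$ of degree at most $d$ does not vanish identically on $Z$, then the irreducible components of $Z\cap\{g=0\}$ have dimension less than $\dim Z$, and their degrees sum to at most $d\deg Z$.

**1. Elimination.** Consider $R$ rounds, each revealing finitely many words of length at most $d-2$. Suppose that, for every live $\theta$ and every history, the next round reveals a word $v$ with $f_\theta(v)\ne0$ with probability at least $q$. We claim that

$$\Pr(\text{some live }\theta\text{ vanishes on all revealed words})\le(2d)^D e^{-qR/2}. \tag{7}$$

Maintain a finite list of irreducible varieties, each containing a live point, that together cover all live points vanishing on the words revealed so far. Begin with $\overline{\mathbb F}^D$. Before each round, choose a live point $\theta_Z$ in each listed $Z$. If the round reveals a word $v$ with $f_{\theta_Z}(v)\ne0$, replace $Z$ by those components of $Z\cap\{\theta:f_\theta(v)=0\}$ that contain a live point. Otherwise keep $Z$. This preserves the covering property.

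Give $Z$ the weight $\deg Z\cdot(2d)^{\dim Z}$. By Bézout's inequality, the varieties replacing $Z$ have at most half its weight in total. Each $Z$ is replaced with probability at least $q$. Every round therefore multiplies the expected total weight by at most $1-q/2$. The initial weight is $(2d)^D$, and a nonempty list has weight at least $1$. Markov's inequality gives (7).

**2. One stream.** Split the input into blocks of $4L$ letters. Round $i$ reveals the prefixes with lengths between $4L(i-1)$ and $4Li$, inclusive. By Lemma 3.2, a live system has a nonzero response from every state that it reaches. By Theorem 3.4(i) in dimension $2n$, its expected escape time from that state is below $2L$. We may therefore take $q=\frac12$ and $d=5LR$.

Using $\ln R\le R/(8D)+\ln(8D)$, the bound (7) is at most
$$\exp\big(D\ln(80LD)-R/8\big).$$
This is at most $\delta$ for some $R=O(\Lambda)$, and the length used is $4LR$.

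**3. Independent examples.** Each round reveals one word from $\mathcal D_{2n}$, so we may take $d=5L$. Apply Theorem 3.4(iii) to a reduced realization of $f_\theta$, with $U=\ker c^\top$. This gives $q=1/(4n)$. By (7), it suffices to have
$$R\ge8n\big(D\ln(10L)+\ln(1/\delta)\big).\qquad∎$$

### Proof (Theorem 3.7): Robustness.

Assume $x_0\ne0$ and restrict the system to $V(x_0)$, of dimension $k\le n$. The restricted matrices are orthogonal. Put $\gamma=T/(T+1)$ and $\Gamma=\mathbb E[A_Wx_0x_0^\top A_W^\top]$. Every word has positive probability, so $\Gamma\succ0$. Conditioning on whether $W$ is empty, and otherwise on its last letter, gives
$$\Gamma=(1-\gamma)x_0x_0^\top+\frac\gamma m\sum_aA_a\Gamma A_a^\top .$$
Let $S_a=\Gamma^{-1/2}A_a\Gamma A_a^\top\Gamma^{-1/2}$. Multiplying by $\Gamma^{-1}$ and taking traces yields

$$k=x_0^\top\Gamma^{-1}x_0+\frac Tm\sum_a(\operatorname{tr}S_a-k). \tag{8}$$

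Since $\det S_a=1$, its eigenvalues satisfy $\lambda_{\max}\ge1$ and
$$\operatorname{tr}S_a-k=\sum_i(\lambda_i-1-\ln\lambda_i)\ge\tfrac12(\ln\lambda_{\max})^2 .$$
All terms in (8) are thus nonnegative. It follows that $x_0^\top\Gamma^{-1}x_0\le k$ and $\ln\lambda_{\max}(S_a)\le\beta$, where $\beta=\sqrt{2mk/T}$. Equivalently,
$$x_0x_0^\top\preceq k\Gamma,\qquad A_a\Gamma A_a^\top\preceq e^\beta\Gamma.$$
By induction, $A_wx_0x_0^\top A_w^\top\preceq ke^{\beta|w|}\Gamma$. Evaluating both quadratic forms at $c$ proves the claim. ∎

### Proof (Theorem 3.8): Analytic recurrences.

**1. A semilinear system.** Let $\mathcal M$ be the fraction field of the real analytic functions on $\mathbb R^n$. The image of $F_a$ has nonempty interior, so $\pi_a(\phi)=\phi\circ F_a$ defines a field embedding $\mathcal M\to\mathcal M$.

Choose an algebraically closed field $\Omega\supset\mathcal M$ whose transcendence degree over $\mathcal M$ exceeds the cardinality of $\mathcal M$. It has the same transcendence degree over $\pi_a(\mathcal M)$. By Steinitz's theorem, each $\pi_a$ extends to an automorphism of $\Omega$.

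On $\Omega^n$, define $A_ax=\pi_a^{-1}(DF_a\,x)$, with $\pi_a^{-1}$ applied entrywise. This is a semilinear bijection, because $DF_a$ is invertible over $\mathcal M$. For the gradient rows $dy_w$, the chain rule gives
$$dy_{aw}\,x=\pi_a(dy_w)\,DF_a\,x=\pi_a(dy_w\,A_ax).$$
Put $c^\top=dy$. By induction, $dy_w\,x=0$ if and only if $c^\top A_wx=0$.

**2. The rank saturates.** The subspace $X_0=\bigcap_w\ker dy_w$ is invariant, and the induced system on $\Omega^n/X_0$ is observable. Let $k$ be its dimension. If $k=0$, every $y_w$ is constant and there is nothing to prove.

The proofs of Lemma 3.3 and Theorem 3.4(ii) use only that each $A_a$ is a bijection which, like its inverse, maps subspaces to subspaces of the same dimension. They therefore apply to semilinear bijections. So, with probability at least $1-\delta$, the rows $dy_p$ for prefixes $p$ of $h$ have common kernel $X_0$. They then span the same $k$-dimensional space as all the $dy_w$.

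**3. Local coordinates.** Choose prefixes $p_1,\dots,p_k$ whose gradients have a nonzero $k\times k$ minor. This minor is analytic, so it is nonzero at almost every $z$. Near such a point, $y_{p_1},\dots,y_{p_k}$ extend to a coordinate system on a box. After adjoining any row $dy_w$, all minors of order $k+1$ vanish identically. Hence $y_w$ has zero derivative in the remaining coordinates. On this box, which does not depend on $w$, every $y_w$ is a function of $y_{p_1},\dots,y_{p_k}$. ∎

### Proof (Proposition 4.1): Lower bounds.

**1. A path.** Let the letters permute basis vectors $e_0,\dots,e_{n-1}$. The letter $a_1$ swaps $e_i$ and $e_{i+1}$ for all even $i\le n-2$, and $a_2$ does so for all odd $i\le n-2$. All other letters act as the identity. Take $x_0=e_0$ and $c=e_{n-1}$.

The state is a walk on a path that moves to each neighbor with probability $1/m$. Let $t_i$ be the expected passage time from $i$ to $i+1$. Then $t_0=m$ and $t_i=m+t_{i-1}$, so
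$$\mathbb E\tau=\sum_{i=0}^{n-2}m(i+1)=mn(n-1)/2.$$

Up to time $\tau$, the position has the law of $|S_t+\frac12|-\frac12$. Here $S_t$ starts at $0$, takes each of the steps $\pm1$ with probability $1/m$, and otherwise stays put. Reaching $n-1$ requires $|S_t|\ge n-1$. For $0\le\lambda\le1$, one step has moment generating function $1+\frac2m(\cosh\lambda-1)\le e^{2\lambda^2/m}$. Doob's maximal inequality gives
$$\Pr(\tau\le T)\le2\exp\big(2T\lambda^2/m-\lambda(n-1)\big).$$
Take $\lambda=m(n-1)/(4T)$.

**2. A linear family.** Put $\nu=\lfloor(n-1)/2\rfloor$. Use states $(\xi,\eta,\zeta)\in\mathbb R^\nu\times\mathbb R^\nu\times\mathbb R$, with initial state $(e_1,0,0)$ and output $\zeta$. Let $P$ be the cyclic shift of $\mathbb R^\nu$.

- The letter $a_1$ maps $(\xi,\eta)$ to $(P\xi,P\eta)$.
- For $l\ge2$, the letter $a_l$ maps $(\xi,\eta)$ to $(\xi,\eta+C_l\xi)$.
- One distinguished letter $b$ also adds the old value of $\eta_1$ to $\zeta$. The other letters leave $\zeta$ unchanged.

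All these maps are invertible. For fixed $b$, the response is linear in $\mathbf C=(C_2,\dots,C_m)\in\mathbb R^M$. It also determines $\mathbf C$, since for $v=a_1^ia_la_1^j$ we have
$$f(vb)-f(v)=e_1^\top P^jC_lP^ie_1.$$

Draw $\mathbf C$ from the standard Gaussian distribution and $b$ uniformly. Given $b$ and fewer than $M$ linear measurements of $\mathbf C$, even adaptive ones, the conditional law of $\mathbf C$ has no atoms. Exact identification then has probability zero.

Each query is one linear measurement, which proves the first bound. An experiment gives at most one measurement for each occurrence of $b$. If it is non-adaptive and has length at most $T$, the expected number of occurrences is at most $T/m$. By Markov's inequality the success probability is at most $T/(mM)$, which proves the second bound.

**3. A lock.** Use letters $(i,\epsilon)$ with $1\le i\le n-1$ and $\epsilon\in\{0,1\}$, and draw secret bits $\epsilon_1,\dots,\epsilon_{n-1}$ uniformly. The letter $(i,\epsilon_i)$ swaps $e_{i-1}$ and $e_i$. The letter $(i,1-\epsilon_i)$ sends $e_{i-1}$ to zero. Each letter fixes the remaining basis vectors, so every matrix has rank at least $n-1$. With $x_0=e_0$ and $c=e_{n-1}$, the response is always nonzero.

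Fix a word. Until a letter with index $i$ is first applied in state $e_{i-1}$, the trajectory does not depend on $\epsilon_i$. At that moment the state is sent to zero with conditional probability $\frac12$. Reaching $e_{n-1}$ requires surviving this event for every $i$, so it has probability at most $2^{-(n-1)}$.

Finally, fix the learner's internal randomness and consider the $Q$ words it would choose if it saw only zeros. It observes a nonzero output only if one of these words produces one. A union bound completes the proof. ∎

## B Notation

| Symbol | Description |
|---|---|
| $m$, $n$, $L=mn^2$ | Alphabet size, dimension bound, basic time scale |
| $\mathcal F_n$ | Responses of invertible systems of dimension at most $n$ |
| $[f]_w$ | Responses that agree with $f$ along the experiment $w$ |
| $V(x)$ | Visible subspace of the state $x$ |
| $O_h$ | Map from a state to its output record along $h$ |
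| $\mathcal D_n$ | Uniform word of uniformly random length below $L$ |
| $\tau$ | Time of the first nonzero output |
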